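\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\vx}{\boldsymbol\omega}
\newcommand{\vq}{\mathbf q}
\newcommand{\vQ}{\mathbf Q}
\newcommand{\Vor}{\mathcal V}
\newcommand{\e}{\mathrm e}

\begin{document}
\title{The Gain of Individual Distortion Parameters\\ for Log-Concave Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a quantizer with a parameterized distortion measure, every reproduction point carries its own tunable parameter. Guo, Walk, and Jafarkhani introduced such quantizers for the deployment of unmanned aerial vehicles (UAVs), where the parameter is a flight height. They proved that a common height is optimal for a uniform source on an interval, and observed numerically that individual heights do better for a non-uniform source. We bound how much better they can do. For every log-concave source, in any dimension, for any number of UAVs and any path-loss exponent $\alpha\ge1$, individual heights reduce the minimum average distortion by a factor of at most $(1+1/\alpha)^\alpha<\e$, that is, by less than $4.35$ dB. Truncated exponential sources with many UAVs show that this bound is tight up to a factor smaller than $\sqrt3$. The proof rests on a sharp inequality for ordinary quantizers: for a log-concave source, the optimal $N$-level error of order $p\ge1$, divided by $p$, is non-increasing in $p$. For uniform sources on convex planar regions, the gain is below $\sqrt2$ but can exceed $1$. For mixtures of two Gaussians, it is unbounded.
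\end{abstract}

\section{Introduction}

An $N$-level quantizer for a source density $\lambda$ on $\R^d$ represents each sample by one of $N$ reproduction points. In the model of Guo, Walk, and Jafarkhani \cite{GWJ18}, each point also has a parameter that weights its distortion function. The points are the ground positions of UAVs with directional antennas, the parameters are their heights, and the distortion is the transmit power of a ground terminal. A common height gives ordinary Voronoi regions. Individual heights give M\"obius regions, which need not be convex or connected. One would like to know how much power this more complicated design can save.

For a uniform source on an interval, it saves nothing \cite[Thm.~1]{GWJ18}. For a uniform planar source, simulations led to the conjecture that the saving vanishes as $N\to\infty$ \cite{GWJ18,GWJ20}. For a Gaussian mixture with $16$ UAVs and path-loss exponent $\alpha=6$, the Lloyd-like algorithms of \cite{GWJ18} reach the distortion $40.17$ with a common height and $28.25$ with individual heights. The asymptotic formulas in \cite{GWJ20,KSS18} assume a common height. To our knowledge, no general bound on the saving has been given.

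We will show that the ratio of the two optimal distortions is at most $(1+1/\alpha)^\alpha$ for every log-concave source, every $N$ and $d$, and every $\alpha\ge1$. This covers Gaussian, Laplacian, and exponential densities, their truncations to convex target regions, and uniform densities on convex regions. For the uniform density on a convex planar region we obtain a smaller bound, independent of $N$ and of the shape of the region. We then construct sources that limit any improvement of these bounds. The same construction gives a converse to \cite[Thm.~1]{GWJ18}: among positive continuous densities on a compact interval, only the uniform one makes a common height asymptotically optimal.

The main step is a comparison of ordinary quantization errors of different orders. Zador's theorem \cite{GL00} and the distortion mismatch theorems \cite{GLP08,PS18} compare such errors as $N\to\infty$, or with constants that depend on the source. For $N=1$, a comparison up to an absolute constant follows from Borell's lemma \cite{Bor74}. Murawski \cite{Mur22} proved $\|X\|_s\le(s/p)\|X\|_p$ for $s\ge p\ge1$ and centered log-concave real random variables $X$. We will obtain the same factor $s/p$ for optimal quantizers with any number of levels in any dimension. Our proof combines the centroid condition with the transport estimate behind the HWI inequality of Otto and Villani \cite{OV00}, in the form given by Cordero-Erausquelin \cite{CE02}. The planar bound adapts Serre's argument for divergence-free positive tensors \cite{Ser18}.

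\paragraph{Notation}
Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm. For a function $f$ we write $\|f\|_p=(\int|f|^p\lambda)^{1/p}$. Integrals are taken with respect to Lebesgue measure. A density is \emph{log-concave} if it equals $\e^{-V}$ for a convex function $V:\R^d\to\R\cup\{\infty\}$. Such a density has finite moments of all orders, and we assume this of every source below.

\section{System model}

We use the model of \cite[Sec.~II]{GWJ18}. Fix a path-loss exponent $\alpha\ge1$ and set $\gamma=(\alpha+1)/2$. Up to a constant factor, a terminal at $\vx$ needs the power
\begin{equation}\label{eq:D}
D(\vx,\vq,h)=\frac{(\|\vx-\vq\|^2+h^2)^\gamma}{h}
\end{equation}
to reach a UAV with ground position $\vq$ and height $h>0$. Each terminal selects the UAV that requires the least power. The minimum average distortion with $N$ UAVs on at most $K$ different heights is
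\begin{equation}
\bar D_{N,K}(\lambda)=\inf\Big\{\int\min_{n\le N}D(\vx,\vq_n,h_n)\lambda(\vx)\,d\vx\ \Big|\ \#\{h_1,\dots,h_N\}\le K\Big\}.
\end{equation}
The ground positions range over $\R^d$. If $\lambda$ is supported in a closed convex region $\Omega$, restricting them to $\Omega$ changes nothing, because projecting a point onto $\Omega$ does not increase its distance to any sample. We study the \emph{gain of individual heights}
\begin{equation}
\Gamma_N(\lambda)=\frac{\bar D_{N,1}(\lambda)}{\bar D_{N,N}(\lambda)}\ \ge1 .
\end{equation}
The numerator and denominator are the global optima of the problems treated by the algorithms Lloyd-A and Lloyd-B of \cite{GWJ18}.

We will repeatedly use that, for $x\ge0$ and $y>0$,
\begin{equation}\label{eq:minh}
\inf_{h>0}\frac{(x+yh^2)^\gamma}{h}=c\,x^{\alpha/2}y^{1/2}
\quad\text{with}\quad c=(\alpha+1)^\gamma\alpha^{-\alpha/2}.
\end{equation}
For $x>0$, the only critical point is the minimizer $h^2=x/(\alpha y)$.

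\section{Bounding the gain of individual parameters}

For a finite set $\vQ\subset\R^d$, let $f_{\vQ}(\vx)=\min_{\vq\in\vQ}\|\vx-\vq\|$. The ordinary $N$-level quantization error of order $p\ge1$ is
\begin{equation}
E_N(p)=\min_{\#\vQ\le N}\|f_{\vQ}\|_p>0 .
\end{equation}
The minimum exists \cite[Sec.~4]{GL00}, and we call a minimizer \emph{$p$-optimal}. The first lemma removes the M\"obius regions from the problem.

\begin{lemma}\label{lem:sandwich}
For every source density and every $N$,
\begin{equation}
c\,E_N(\alpha)^\alpha\le\bar D_{N,N}\le\bar D_{N,1}\le c\,E_N(\alpha+1)^\alpha .
\end{equation}
The upper bound is met by any $(\alpha+1)$-optimal set with the common height $E_N(\alpha+1)/\sqrt\alpha$.
\end{lemma}
\begin{proof}
By \eqref{eq:minh}, $D(\vx,\vq,h)\ge c\|\vx-\vq\|^\alpha$ for every $h$, which gives the lower bound. For a common height, Minkowski's inequality bounds the average distortion by
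\[
h^{-1}\|f_{\vQ}^2+h^2\|_\gamma^\gamma\le h^{-1}\big(\|f_{\vQ}\|_{\alpha+1}^2+h^2\big)^\gamma .
\]
Now choose $\vQ$ to be $(\alpha+1)$-optimal and apply \eqref{eq:minh}.
\end{proof}

\subsection{The centroid condition and an entropy bound}

Let $\vQ=\{\vq_n\}$ be $p$-optimal, with ordinary Voronoi regions $\Vor_n$. Each $\vq_n$ minimizes the differentiable function $\vq\mapsto\int_{\Vor_n}\|\vx-\vq\|^p\lambda(\vx)\,d\vx$. Hence $\vQ$ satisfies the \emph{centroid condition}
\begin{equation}\label{eq:centroid}
\int_{\Vor_n}\|\vx-\vq_n\|^{p-2}(\vx-\vq_n)\lambda(\vx)\,d\vx=\mathbf 0\quad\text{for all }n .
\end{equation}
For a log-concave source, this condition alone limits how strongly the distortion can concentrate on unlikely samples.

\begin{lemma}\label{lem:entropy}
Let $\lambda=\e^{-V}$, where $V:\R^d\to\R$ is convex and smooth. Let $p\ge1$ and let $\vQ$ satisfy \eqref{eq:centroid}. Then $w=f_{\vQ}^p/\|f_{\vQ}\|_p^p$ satisfies
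\begin{equation}
\int (w\log w)\,\lambda\le p .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:entropy}.
\end{proof}

\subsection{The gain for log-concave densities}

The entropy in Lemma~\ref{lem:entropy} controls the derivative of the quantization error with respect to its order. Integrating gives the following comparison.

\begin{theorem}\label{thm:orders}
For every log-concave density on $\R^d$ and every $N$,
\begin{equation}\label{eq:orders}
E_N(s)\le\frac sp\,E_N(p)\qquad\text{for } s\ge p\ge1 .
\end{equation}
For every $N$, $d$, and $t>1$, the supremum of $E_N(tp)/E_N(p)$ over all log-concave densities and all $p\ge1$ equals $t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:orders}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every log-concave density $\lambda$ on $\R^d$, every $N$, and every $\alpha\ge1$,
\begin{equation}\label{eq:main}
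\Gamma_N(\lambda)\le\Big(1+\frac1\alpha\Big)^{\alpha}<\e .
\end{equation}
The common-height deployment of Lemma~\ref{lem:sandwich} is within this factor of $\bar D_{N,N}$.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:sandwich} with \eqref{eq:orders} for $p=\alpha$ and $s=\alpha+1$.
\end{proof}

\begin{remark}
The lower bound in Lemma~\ref{lem:sandwich} is pointwise. Therefore \eqref{eq:main} also limits the gain of UAVs that keep their ground positions but choose a new height for each terminal. The proof covers the $\cos^\kappa$ antennas of \cite{GWJ20} as well. There, $\kappa\ge1$, the denominator of \eqref{eq:D} is $h^\kappa$, and $2\gamma=\alpha+\kappa$. Lemma~\ref{lem:sandwich} then holds with another constant $c$, another height, and the order $\alpha+\kappa$ in place of $\alpha+1$. So the gain is at most $(1+\kappa/\alpha)^\alpha$.
\end{remark}

\subsection{The gain in two dimensions for uniform density}

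For a uniform planar source, we can compare two moments of the same quantizer.

\begin{lemma}\label{lem:planar}
Let $\lambda$ be uniform on a compact convex set $\Omega\subset\R^2$ of positive area. Let $p\ge1$ and let $\vQ\subset\Omega$ satisfy \eqref{eq:centroid}. Then
\begin{equation}\label{eq:planar}
\int f_{\vQ}^{2p}\lambda\le B_p\Big(\int f_{\vQ}^p\lambda\Big)^2
\quad\text{with}\quad B_p=\frac{(p+1)(p+2)^2}{4(2p+1)} .
\end{equation}
For each $p$, no smaller constant is valid for all such $\Omega$ and $\vQ$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:planar}.
\end{proof}

\begin{theorem}\label{thm:planar}
Let $\lambda$ be uniform on a compact convex planar set of positive area. For every $N$ and every $\alpha\ge1$,
\begin{equation}
\Gamma_N(\lambda)\le B_\alpha^{1/(\alpha+1)}<\sqrt2 .
\end{equation}
In particular, the gain tends to $1$ as $\alpha\to\infty$, uniformly in $N$ and in the region.
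\end{theorem}
\begin{proof}
Take an $\alpha$-optimal set $\vQ\subset\Omega$ and put $f=f_{\vQ}$. H\"older's inequality and Lemma~\ref{lem:planar} give
\[
\int f^{\alpha+1}\lambda\le\Big(\int f^\alpha\lambda\Big)^{1-1/\alpha}\Big(\int f^{2\alpha}\lambda\Big)^{1/\alpha}
\le B_\alpha^{1/\alpha}E_N(\alpha)^{\alpha+1}.
\]
Thus $E_N(\alpha+1)^\alpha\le B_\alpha^{1/(\alpha+1)}E_N(\alpha)^\alpha$, and Lemma~\ref{lem:sandwich} gives the first inequality. For the second, write
\[
B_\alpha2^{-(\alpha+1)/2}=\frac{\alpha+1}{4(2\alpha+1)}\cdot(\alpha+2)^22^{-(\alpha+1)/2}.
\]
For $1\le\alpha\le2$, the two factors are at most $1/6$ and $4\sqrt2<6$. For $\alpha\ge2$, they are at most $3/20$ and $\sqrt2\,(4/(\e\log2))^2<6.4$. In both cases the product is below $1$.
\end{proof}

\section{Sources that benefit from individual parameters}

To see how far these bounds can be improved, we first consider many UAVs over an interval. Set
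\begin{equation}
\beta=3\gamma-1=\frac{3\alpha+1}2,\qquad a=\frac1{2\gamma},\qquad b=\frac{\beta}{2\gamma^2},\qquad M(t)=\int\lambda^t .
\end{equation}

\begin{lemma}\label{lem:highres}
Let $\lambda$ be a continuous density on $[0,A]$ that is positive on $(0,A)$. Then
\begin{equation}\label{eq:L}
\liminf_{N\to\infty}\Gamma_N(\lambda)\ge L(\lambda):=\frac{M(b)^{1/2}M(b/3)^{3\alpha/2}}{M(a)^\beta},
\end{equation}
and $L(\lambda)>1$ unless $\lambda$ is uniform.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:highres}.
\end{proof}

\begin{remark}
For $\gamma=1$, \eqref{eq:L} compares two classical integrals: $M(1/3)$ from high-resolution quantization \cite{GL00} and $M(1/2)$ from optimal stratification \cite{DH59}.
\end{remark}

\begin{theorem}\label{thm:examples}
Let $\alpha\ge1$, $d\ge1$, and $\epsilon>0$. For every sufficiently large $N$, there exist
\begin{enumerate}
\item a compactly supported log-concave density on $\R^d$ with
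\begin{equation}\label{eq:lower}
\Gamma_N\ge\frac1{\sqrt3}\Big(1+\frac1\beta\Big)^\beta-\epsilon ;
\end{equation}
\item a triangle whose uniform density has $\Gamma_N\ge L_\triangle-\epsilon$, where
\[
L_\triangle=(1+a)^\beta(1+b)^{-1/2}(1+b/3)^{-3\alpha/2}>1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Since $b/2+\alpha b/2=a\beta$, the value $L(\lambda)$ does not depend on the normalization of $\lambda$. For $\lambda\propto\e^{-x}$ on $[0,A]$ we have $M(t)\to1/t$ as $A\to\infty$, so
\[
L(\lambda)\to(a/b)^\beta\,3^{3\alpha/2}=3^{-1/2}(3\gamma/\beta)^\beta=3^{-1/2}(1+1/\beta)^\beta .
\]
For $\lambda\propto x$ on $[0,1]$ we may use $M(t)=1/(1+t)$, which gives $L(\lambda)=L_\triangle$.

Fix a large $A$ and then a large $N$. Let $X$ have one of these two densities. To pass to higher dimensions, consider the source $(X,\delta\mathbf Y)$ with a bounded vector $\mathbf Y$. Dropping the extra coordinates shows that its $\bar D_{N,1}$ is at least that of $X$. Placing the UAVs above the first axis shows that the upper limit of its $\bar D_{N,N}$, as $\delta\to0$, is at most that of $X$. For the first claim, let $\mathbf Y$ be independent of $X$ and uniform on $[0,1]^{d-1}$. For the second, let $(X,Y)$ be uniform on $\{0\le y\le x\le1\}$.
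\end{proof}

Since $\beta>\alpha$, the constants in \eqref{eq:main} and \eqref{eq:lower} differ by a factor smaller than $\sqrt3$. The triangles become thinner as $N$ grows. They do not contradict the conjecture of \cite{GWJ18,GWJ20} for a fixed region, but they show that it cannot hold uniformly over convex regions.

\begin{example}
By Theorems~\ref{thm:main}--\ref{thm:examples}, the supremum of $\Gamma_N$ over all $N$ and all sources of each class lies in the following interval.
\begin{center}
\begin{tabular}{c|cc}
$\alpha$ & log-concave & uniform on a convex planar region\\ \hline
$1$ & $[1.299,\ 2.000]$ & $[1.033,\ 1.225]$\\
$2$ & $[1.391,\ 2.250]$ & $[1.027,\ 1.339]$\\
$3$ & $[1.436,\ 2.371]$ & $[1.021,\ 1.375]$\\
$6$ & $[1.493,\ 2.522]$ & $[1.010,\ 1.361]$
\end{tabular}
\end{center}
\end{example}

\begin{remark}
For the related distortion $(\|\vx-\vq\|^{2\gamma}+h^{2\gamma})/h$, which agrees with \eqref{eq:D} at $\gamma=1$, the best constant valid for all $\alpha$, all $N$, and all log-concave sources is exactly $\e$. Indeed, the bounds of Lemma~\ref{lem:sandwich} hold with $c'=\min_{u>0}(1+u^{2\gamma})/u$ in place of $c$, and the upper one is an equality. So \eqref{eq:main} holds. Conversely, \eqref{eq:upperfree} below holds with $F^*=c'(\alpha+2)^{-\alpha/(\alpha+1)}$, by the same proof. For densities on a compact interval, Zador's theorem \cite[Thm.~6.2]{GL00} states that $(2NE_N(p))^p\to M(\frac1{p+1})^{p+1}/(p+1)$. Take $p=\alpha+1$ and the truncated exponential densities. As $N\to\infty$ and then $A\to\infty$, the lower limit of the gain is at least
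\[
\Big(1+\frac1{\alpha+1}\Big)^{\alpha+1}(\alpha+2)^{-1/(\alpha+1)},
\]
which tends to $\e$ as $\alpha\to\infty$.
\end{remark}

The non-uniform source simulated in \cite{GWJ18} is a mixture of three log-concave densities. For mixtures, one height per component suffices if the fleet may grow by the number of components. Fewer heights can fail for any prescribed fleet size.

\begin{theorem}\label{thm:mixture}
Let $d\ge1$, $\alpha\ge1$, and $K\ge2$.
\begin{enumerate}
\item Every mixture of $K$ log-concave densities satisfies $\bar D_{KN,K}\le(1+1/\alpha)^\alpha\bar D_{N,N}$ for all $N$.
\item For every $N$ and every $C>0$, some mixture of $K$ centered isotropic Gaussians satisfies $\bar D_{N,K-1}\ge C\,\bar D_{K,K}$.
\end{enumerate}
In particular, for each $N\ge2$, the gain $\Gamma_N$ is unbounded over mixtures of two centered Gaussians.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mixture}.
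\end{proof}

These Gaussian mixtures are smooth and radially decreasing. Hence log-concavity in Theorem~\ref{thm:main} cannot be weakened to unimodality.

\section{Conclusion}

We bounded the benefit of optimizing the distortion parameters individually. Over all log-concave sources, dimensions, fleet sizes, and path-loss exponents $\alpha\ge1$, the supremum of the gain lies between $\e/\sqrt3$ and $\e$, or about $1.96$ dB and $4.34$ dB. We have not determined its exact value. The upper bound is achieved by an ordinary quantizer of order $\alpha+1$ flown at one explicit height, in the sense that this deployment is always within a factor $\e$ of the optimum. For uniform sources on convex planar regions the gain is below $\sqrt2$, whereas mixtures with widely different scales can require one height per component.

\appendices

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

We use two standard facts, here and in Appendix~\ref{app:planar}.
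\begin{itemize}
\item[(T1)] On the interior of its domain, a convex function $\varphi$ has a distributional Hessian that is a positive semidefinite matrix-valued measure. The density of its absolutely continuous part is the almost everywhere (a.e.) defined Hessian $\nabla^2\varphi$ \cite[Ch.~6]{EG92}.
\item[(T2)] Let $\rho_0,\rho_1$ be probability densities on $\R^d$ with finite second moments. There is a convex function $\varphi$, finite $\rho_0$-a.e., whose gradient pushes $\rho_0$ forward to $\rho_1$ \cite{Bre91}. It satisfies $\rho_0=\rho_1(\nabla\varphi)\det\nabla^2\varphi$ at $\rho_0$-almost every point \cite{McC97}, \cite[Thm.~4.8]{Vil03}.
\end{itemize}

Apply (T2) to $\rho_0=w\lambda$ and $\rho_1=\lambda$, and put $\mathbf T=\nabla\varphi$. Since $\rho_0>0$ outside $\vQ$, the convex function $\varphi$ is finite everywhere and $\mathbf T$ is locally bounded. We take logarithms in (T2). The convexity of $V$ and the inequality $\log\det H\le\operatorname{tr}H-d$ then give, a.e.,
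\begin{align}
\log w&=V(\vx)-V(\mathbf T)+\log\det\nabla^2\varphi\notag\\
&\le\nabla V(\vx)\cdot(\vx-\mathbf T)+\operatorname{tr}\nabla^2\varphi-d .\label{eq:pointwise}
\end{align}

Let $\chi:\R^d\to[0,1]$ be smooth, compactly supported, and equal to $1$ near the origin. Put $\chi_R(\vx)=\chi(\vx/R)$. The function $\psi=\chi_Rw\lambda$ is non-negative, Lipschitz, and compactly supported. By (T1) and integration by parts,
\[
\int\psi\,(\operatorname{tr}\nabla^2\varphi-d)\le\int\nabla\psi\cdot(\vx-\mathbf T).
\]
Multiply \eqref{eq:pointwise} by $\psi$ and integrate. Since $\nabla\psi+\psi\nabla V=\lambda\nabla(\chi_Rw)$, we get
\[
\int\chi_R\,(w\log w)\,\lambda\le\int\nabla(\chi_Rw)\cdot(\vx-\mathbf T)\,\lambda .
\]
The function $w\|\vx-\mathbf T\|\lambda$ is integrable, because $\int\|\mathbf T\|w\lambda=\int\|\vx\|\lambda$ and $w$ grows polynomially. So is $\|\nabla w\|\,\|\vx-\mathbf T\|\lambda$: we have $\|\nabla w\|\le pw$ where $f_{\vQ}\ge1$, and all factors are bounded on the bounded set $\{f_{\vQ}<1\}$. Letting $R\to\infty$, dominated convergence gives
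\begin{equation}\label{eq:tangent}
\int(w\log w)\,\lambda\le\int\nabla w\cdot(\vx-\mathbf T)\,\lambda .
\end{equation}

Up to this point we have followed the argument of \cite{CE02}. We now use the quantizer. Almost everywhere in $\Vor_n$,
\[
\nabla w=p\,w\,\frac{\vx-\vq_n}{\|\vx-\vq_n\|^2}.
\]
Choose a subgradient $\mathbf t_n$ of $\varphi$ at $\vq_n$ and split
\[
\vx-\mathbf T=(\vx-\vq_n)+(\vq_n-\mathbf t_n)-(\mathbf T-\mathbf t_n).
\]
In the integral over $\Vor_n$, the first term contributes $p\int_{\Vor_n}w\lambda$. The second term is constant, so it contributes zero by \eqref{eq:centroid}. The third contributes at most zero, since the convexity of $\varphi$ implies $(\vx-\vq_n)\cdot(\mathbf T(\vx)-\mathbf t_n)\ge0$. Summing over $n$, the right side of \eqref{eq:tangent} is at most $p\int w\lambda=p$.

\section{Proof of Theorem~\ref{thm:orders}}\label{app:orders}

Add $\delta\mathbf Z$ to the source, where $\mathbf Z$ is an independent standard Gaussian vector. The new density is smooth and positive, and it is log-concave because convolution preserves log-concavity. Each $f_{\vQ}$ is $1$-Lipschitz, so $E_N(p)$ changes by at most $\delta(\mathbb E\|\mathbf Z\|^p)^{1/p}$. Letting $\delta\to0$, it suffices to prove \eqref{eq:orders} for densities as in Lemma~\ref{lem:entropy}.

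We first check that $E_N$ is continuous on $[1,\infty)$. As an infimum of continuous functions, it is upper semicontinuous. Let $p_k\to p$ and let $\vQ_k$ be $p_k$-optimal. Pass to a subsequence along which $E_N(p_k)$ tends to its lower limit and each point of $\vQ_k$ converges or escapes to infinity. Let $\vQ$ be the set of finite limits. Then $f_{\vQ_k}\to f_{\vQ}$ pointwise, where $f_\emptyset=\infty$. Fatou's lemma gives $\|f_{\vQ}\|_p\le\lim E_N(p_k)<\infty$. Hence $\vQ\ne\emptyset$ and $E_N(p)\le\lim E_N(p_k)$, which proves lower semicontinuity.

Now fix $p$ and a $p$-optimal set $\vQ$. We have $E_N(s)\le\|f_{\vQ}\|_s$, with equality at $s=p$. By Lemma~\ref{lem:entropy},
\[
\limsup_{s\downarrow p}\frac{\log E_N(s)-\log E_N(p)}{s-p}
\le\frac{d}{ds}\log\|f_{\vQ}\|_s\Big|_{s=p}
=\frac1{p^2}\int(w\log w)\,\lambda\le\frac1p .
\]
Thus the continuous function $\log(E_N(p)/p)$ has a non-positive upper right derivative everywhere. It is therefore non-increasing, which is \eqref{eq:orders}.

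For sharpness, let the source have independent standard exponential coordinates. Given $\vQ$, consider the numbers in $[0,p]$ at distance at least $p/(4N)$ from the first coordinates of all its points. They form a set of length at least $p/2\ge1/2$. The first coordinate of the source lies in this set with probability at least $\e^{-p}/2$. Hence $E_N(p)\ge p/(8\e N)$. The non-increasing function $E_N(p)/p$ thus has a positive limit, and $E_N(tp)/E_N(p)\to t$ as $p\to\infty$.

\section{Proof of Lemma~\ref{lem:planar}}\label{app:planar}

By scaling, assume that $\Omega$ has area $1$. Put $G=f_{\vQ}^p$, and let $\Vor_n$ now denote the Voronoi regions within $\Omega$. Each is convex and contains $\vq_n$. In polar coordinates $(r,\theta)$ about $\vq_n$, it is given by $0\le r\le R(\theta)$. On this region define
\[
S=\frac{p}{p+1}\cdot\frac{R(\theta)^{p+1}-r^{p+1}}{r}\ \ge0 .
\]
On each ray, $\int_0^RGS\,r\,dr=\frac p{p+1}\int_0^RG^2r\,dr$. Therefore
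\begin{equation}\label{eq:Z}
Z:=\int_\Omega G(G+S)=\frac{2p+1}{p+1}\int_\Omega G^2 .
\end{equation}

Let $\phi$ be any smooth convex function on $\R^2$ whose gradient takes values in $\Omega$. Write $\phi_r$ and $\phi_{rr}$ for its derivatives along the rays. Integration by parts gives
\[
\int_0^RS\phi_{rr}\,r\,dr=\int_0^Rp\,r^{p}\big(\phi_r(r)-\phi_r(0)\big)\,dr .
\]
Integrating over $\theta$ and using \eqref{eq:centroid}, we obtain
\[
\int_{\Vor_n}S\phi_{rr}=\int_{\Vor_n}\nabla G\cdot\big(\nabla\phi-\nabla\phi(\vq_n)\big)=\int_{\Vor_n}\nabla G\cdot\nabla\phi .
\]
Condition \eqref{eq:centroid} also gives $\int_\Omega\nabla G\cdot\vx=p\int_\Omega G$. On the boundary of the convex set $\Omega$, with outer normal $\mathbf n$, we have $\nabla\phi\cdot\mathbf n\le\vx\cdot\mathbf n$. Since $G$ is Lipschitz on $\Omega$, two applications of the divergence theorem yield
\begin{equation}\label{eq:div}
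\int_\Omega(G\Delta\phi+S\phi_{rr})=\int_{\partial\Omega}G\,\nabla\phi\cdot\mathbf n
\le\int_{\partial\Omega}G\,\vx\cdot\mathbf n=(p+2)\int_\Omega G .
\end{equation}

Next, apply (T2) to the density $J=G(G+S)/Z$ on $\Omega$ and the uniform density on $\Omega$. We get a convex function $\varphi$ with $\nabla\varphi\in\Omega$ and $\det\nabla^2\varphi=J$ a.e.\ in $\Omega$. Replace $\varphi$ by the supremum of its tangent planes at the interior points where $\nabla\varphi\in\Omega$. This leaves $\varphi$ unchanged in the interior of $\Omega$ and makes it finite on $\R^2$, with all subgradients in $\Omega$. Its mollifications then satisfy \eqref{eq:div}. Their Hessians are positive semidefinite and converge a.e.\ to $\nabla^2\varphi$, by (T1) and Lebesgue differentiation. By Fatou's lemma, the outer inequality in \eqref{eq:div} also holds for $\varphi$.

Let $H_{11}$ and $H_{22}$ be the diagonal entries of $\nabla^2\varphi$ in the radial and perpendicular directions. Since $H_{11}H_{22}\ge\det\nabla^2\varphi=J$, the integrand in \eqref{eq:div} satisfies
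\[
(G+S)H_{11}+GH_{22}\ge2\sqrt{G(G+S)J}=2\sqrt Z\,J .
\]
Integrating gives $2\sqrt Z\le(p+2)\int_\Omega G$. Together with \eqref{eq:Z}, this proves \eqref{eq:planar}.

For sharpness, take the $p$-optimal single point of the triangle $\{0\le x\le1,\ 0\le y\le\delta x\}$ and let $\delta\to0$. The source converges to the density $2x$ on $[0,1]$. The point converges to the unique optimum $q$ of that density, for which \eqref{eq:centroid} reads $q^{p+1}=(1-q)^p(p+q)$. For every $s>0$,
\[
\int_0^1|x-q|^s\,2x\,dx=\frac{2\big(q^{s+2}+(1-q)^{s+1}(s+1+q)\big)}{(s+1)(s+2)} .
\]
This equals $2(1-q)^p/(p+2)$ for $s=p$ and $(p+1)(1-q)^{2p}/(2p+1)$ for $s=2p$. The second value is $B_p$ times the square of the first.

\section{Proof of Lemma~\ref{lem:highres}}\label{app:highres}

For $x,y>0$ let $\Phi(x,y)=\big(\int_0^1(xt^2+y)^\gamma dt\big)^{1/\gamma}$, and put $F(u)=\Phi(1,u^2)^\gamma/u$. This is the function $F$ of \cite[Lem.~2]{GWJ18}. It tends to infinity at $0$ and at $\infty$, so it attains a minimum $F^*$ at some $u_0>0$. A UAV at height $u_0\ell$ above the center of an interval of length $2\ell$ has mean distortion $F^*\ell^\alpha$ on that interval.

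Divide $[0,A]$ into $m$ pieces of length $\delta=A/m$. Let $\lambda_j^+$ be the maximum of $\lambda$ on the $j$th piece. Let $\lambda_-$ be the step function formed by the minima, and put $M_-(t)=\int\lambda_-^t$.

\emph{Individual heights.} Give the $j$th piece $N_j=\lfloor N(\lambda_j^+)^a/\sum_i(\lambda_i^+)^a\rfloor$ UAVs, serving intervals of equal length as above. For large $N$, the distortion is at most $F^*\sum_j\delta\lambda_j^+(\delta/2N_j)^\alpha$. Let $N\to\infty$ and then $m\to\infty$. Since $1-a\alpha=a$, we get
\begin{equation}\label{eq:upperfree}
\limsup_{N\to\infty}\,(2N)^\alpha\bar D_{N,N}\le F^*M(a)^{\alpha+1}.
\end{equation}

\emph{Common height.} The function $\Phi$ is convex and homogeneous of degree one. Its tangent plane at $(1,u_0^2)$ therefore gives
\[
\Phi(x,y)\ge\xi x+\eta y
\]
for some $\xi,\eta>0$. The function $(\xi+\eta u^2)^\gamma/u$ touches $F$ from below at $u_0$, so $u_0$ is also its critical point. By \eqref{eq:minh},
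\begin{equation}\label{eq:Fstar}
F^*=c\,\xi^{\alpha/2}\eta^{1/2}.
\end{equation}

Take any $N$ UAVs at a common height $h$, with average distortion $\bar D$. Their Voronoi regions and the $m$ pieces cut $[0,A]$ into at most $N+m$ intervals. Let $\ell(x)$ be half the length of the interval containing $x$, so that $\int\ell^{-1}\le2(N+m)$. On each interval, the mean distortion is a convex function of the ground position and is symmetric about the center. It is thus at least $\Phi(\ell^2,h^2)^\gamma/h$. With $W=\xi\ell^2+\eta h^2$, we obtain
\[
\bar D\ge\frac1h\int\lambda_-W^\gamma\ge\frac{M_-(a)^{1-\gamma}}h\Big(\int\lambda_-^bW\Big)^\gamma .
\]
The second step is H\"older's inequality, since $b=1/\gamma+a(1-1/\gamma)$. Another application of H\"older's inequality gives
\[
\int\lambda_-^b\ell^2\ge\frac{M_-(b/3)^3}{(\int\ell^{-1})^2}\ge\frac{M_-(b/3)^3}{(2N+2m)^2}.
\]
We insert this bound and minimize over $h$ by \eqref{eq:minh}. With \eqref{eq:Fstar}, the result is
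\[
(2N+2m)^\alpha\,\bar D_{N,1}\ge F^*M_-(a)^{1-\gamma}M_-(b/3)^{3\alpha/2}M_-(b)^{1/2}.
\]
Let $N\to\infty$ and then $m\to\infty$, and divide by \eqref{eq:upperfree}. Since $\gamma+\alpha=\beta$, this proves \eqref{eq:L}.

Finally, $a$ is the convex combination of $b$ and $b/3$ with weights $1/(2\beta)$ and $3\alpha/(2\beta)$. H\"older's inequality gives $L(\lambda)\ge1$. Equality requires $\lambda^b$ and $\lambda^{b/3}$ to be proportional, that is, $\lambda$ to be constant.

\section{Proof of Theorem~\ref{thm:mixture}}\label{app:mixture}

Let $\lambda=\sum_{k=1}^K\pi_k\lambda_k$ with log-concave components. Serve each component by its own $N$ UAVs at a common height. By Theorem~\ref{thm:main},
\[
\bar D_{KN,K}(\lambda)\le\sum_k\pi_k\bar D_{N,1}(\lambda_k)\le\Big(1+\frac1\alpha\Big)^\alpha\sum_k\pi_k\bar D_{N,N}(\lambda_k).
\]
The last sum is at most $\bar D_{N,N}(\lambda)$, because the average distortion of a fixed deployment is linear in the density. This proves the first claim.

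For the second, fix $s>1$. Let $\lambda_k$ be the density of $s^k\mathbf Z$, where $\mathbf Z$ is standard Gaussian. Choose the weights $\pi_k=\nu s^{-k\alpha}$, where $\nu$ normalizes their sum. Placing $K$ UAVs above the origin at the heights $s,s^2,\dots,s^K$ gives
\begin{equation}\label{eq:stack}
\bar D_{K,K}\le\nu K\,\mathbb E(\|\mathbf Z\|^2+1)^\gamma .
\end{equation}
Choose $\rho\in(0,1]$, depending only on $N$ and $d$, such that any $N$ balls of radius $\rho$ together contain $\mathbf Z$ with probability at most $1/2$.

Now take $N$ UAVs on at most $K-1$ heights. For some $k\le K$, none of the heights lies in $[s^{k-1/2},s^{k+1/2})$. With $\lambda_k$-probability at least $1/2$, a sample has distance at least $\rho s^k$ from all ground positions. For such a sample, a UAV above this range of heights has
\[
D\ge h^\alpha\ge s^{k\alpha+1/2},
\]
and a UAV below it has
\[
D\ge\|\vx-\vq\|^{\alpha+1}/h\ge\rho^{\alpha+1}s^{k\alpha+1/2}.
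\]
Hence $\bar D_{N,K-1}\ge\nu\rho^{\alpha+1}s^{1/2}/2$. Its ratio to the right side of \eqref{eq:stack} tends to infinity with $s$. The last assertion of the theorem is the case $K=2$, since $\bar D_{N,N}\le\bar D_{2,2}$ for $N\ge2$.

\end{document}
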